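\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[body={16cm,24cm}, top=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\def\err{\operatorname{err}}
\def\sgn{\operatorname{sgn}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}

\begin{document}
\title{Two-stage segmentation of clean images: artificial inhomogeneity and a sharp failure threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}
Two-stage segmentation methods remove the intensity inhomogeneity of an image and then threshold the result. We ask whether the first stage can create inhomogeneity in an image that has none. For the decomposition model of Guo, Xue and Wu it can, as soon as there are three phases. The small contrast losses at the edges add up to an artificial bias field, which for wide cyclic patterns is proportional to the height function of the labelling. On noise-free images of side at most $\bar n$ with regions of width $L$, the worst-case error is governed by $\varepsilon=\alpha\min\{\bar n/L,(\gamma L)^{-1/2}\}$, where $\alpha$ weights the gradient penalty and $\gamma$ the zeroth order Tikhonov term. The fraction of mislabelled pixels is $O(\varepsilon^2)$. For small $\alpha$ and large $L$ and $\varepsilon$, no choice of thresholds does appreciably better than guessing. This holds both for global minimizers and for the support shrinking algorithm. Tuning $\gamma$ does not repair the method once a true bias is allowed. A potential that is flat from the smallest contrast on does repair it, for any number of regions.

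\section{Introduction}
Thresholding segments a piecewise constant image perfectly, and it fails when a smooth inhomogeneity is added. Guo, Xue and Wu \cite{GXW} therefore split the input $f$ into a corrected image $u$ and a bias field $v$ by solving
\begin{equation}\label{model}
\min_{u,v}\ \frac12\|f-u-v\|^2+\alpha\sum_{i\in J}\phi(\|D_iu\|)+\frac\beta2\|Hv\|^2+\frac\gamma2\|v\|^2
\end{equation}
with a concave potential such as $\phi(t)=t^p$, and then threshold $u$. They prove that their algorithm converges and that the nonzero gradients of its iterates stay away from zero. They take the latter as a sign that $u$ is well suited to thresholding.

A bound on jumps is local, whereas thresholding compares pixels that are far apart. This raises a question of consistency. \emph{If $f$ is already piecewise constant, with wide regions and with no noise or inhomogeneity, can the corrected image still be thresholded correctly?}

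In general it cannot. Walk through four regions coloured black, gray, white and black. Each edge loses a little contrast. The losses at the two rises exceed the loss at the one fall, so the second black region comes out darker than the first. In a denoising model the fidelity term stops this error from accumulating. In \eqref{model}, the field $v$ absorbs a linear trend at no Hessian cost, and only the last term resists. Its weight is fixed at $\gamma=10^{-8}$ in \cite{GXW}. We determine when the accumulated error destroys the segmentation.

\subsection{Related work}
Segmentation by smoothing and thresholding was introduced in \cite{CCZ}. For the total variation model it is supported by a link with the piecewise constant Mumford--Shah problem \cite{link}. These models have no bias field. One was added in \cite{Duan,Chang} with an $L_0$ penalty, and in \cite{GXW} with a continuous non-Lipschitz penalty. The theory available for such penalties is mainly the lower bound theory of edges \cite{Nik,ZW,GXW}, which does not compare the output with the true partition. Vinas and Amini \cite{VA} study the identifiability of step plus smooth decompositions. They impose the number of gray levels, which \eqref{model} does not.

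The closest result is due to Wu, Liu and Wen \cite{WLW}. They show that strictly increasing potentials reduce contrast in restoration, and they propose truncated potentials as a remedy. The idea of using a flat potential in Theorem \ref{thm:bias}(i) is theirs. Their exact recovery result \cite[Theorem 6.1]{WLW} concerns two-level data. Transferred to \eqref{model}, it requires a contrast of order at least $\sqrt{\alpha\ell/\gamma}$, where $\ell$ is the number of edge pixels. On clean images our condition involves neither $\ell$ nor $\gamma$.

Filtering the gradient of an image and integrating it again is the classical Retinex procedure \cite{LM,Horn}. Zosso, Tran and Osher \cite{ZTO} derive such filters from sparsity penalties. There the procedure is the definition of the method. Here it emerges as a limit of \eqref{model}, with an explicit shrinkage parameter. We also use the well known correspondence between three-colourings and height functions (see \cite{CPST}) and the logarithmic variance theorem of \cite{ice}.

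\subsection{Our contribution and paper organization}
Let $K$ be the number of phases and $h$ the smallest gap between their gray levels.
\begin{enumerate}[1.]
\item We compute the limit of the minimizers of \eqref{model} on magnified cyclic patterns. For $K\ge3$ it contains a nonzero multiple of the height function of the pattern. In this limit, asymptotically at least half of the pixels of a large random three-phase mosaic are mislabelled (Theorem \ref{thm:limit} and its corollaries).
\item We find the threshold between success and failure on clean images of arbitrary geometry, up to constant factors (Theorem \ref{thm:threshold}). For small $\alpha$ and large $L$, a fixed fraction of the pixels can be mislabelled precisely when both $\bar n\gtrsim L/\alpha$ and $\gamma\lesssim\alpha^2/L$.
\item We show that, for $K\ge3$ and fixed small $\alpha$, the model can handle smooth bias fields and arbitrarily many wide regions if and only if $\phi'(h)=0$ (Theorem \ref{thm:bias}). Every potential admitted in \cite{GXW} has $\phi'(h)>0$.
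\end{enumerate}
Section \ref{sec:overview} recalls the method. Section \ref{sec:limit} identifies the artificial bias field, and Section \ref{sec:threshold} proves the threshold. Section \ref{sec:example} verifies a $960\times960$ counterexample with parameter values from \cite{GXW}. Section \ref{sec:conclusion} concludes.

\subsection*{Notations}
Images are functions on $J=(\Z/n\Z)^2$, and $N=n^2$. For sequences we write $\partial u(x)=u(x+1)-u(x)$ and $\Delta=\partial^T\partial$. The symbol of $\Delta$ is $\lambda(\xi)=2-2\cos\xi$. For images, $D_iu=(\partial_xu,\partial_yu)_i$ and $\Delta=\Delta_x+\Delta_y$. The discrete Hessian satisfies
\[
\|Hv\|^2=\|\Delta_xv\|^2+2\|\partial_x\partial_yv\|^2+\|\Delta_yv\|^2=\|\Delta v\|^2 .
\]
A \emph{jump} is a nonzero difference between adjacent pixels. We put $\Omega_1(u)=\{i:D_iu\ne0\}$ and $\Omega_0(u)=J\setminus\Omega_1(u)$.

The gray levels $c_0<\dots<c_{K-1}$ are fixed. We write $h_k=c_k-c_{k-1}$, $h=\min_kh_k$ and $\bar h=c_{K-1}-c_0$. Throughout, $\alpha,\beta>0$ and $0<\gamma\le1$. The positive constants $c,C$ depend only on $\phi$, $\beta$ and the gray levels.

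\section{An overview of the two-stage method}\label{sec:overview}
\subsection{The first stage: decomposition}
\begin{assumption}\label{ass}
The function $\phi:[0,\infty)\to[0,\infty)$ is continuous, concave, nondecreasing and not identically zero, with $\phi(0)=0$. It is differentiable on $(0,\infty)$, and $\phi'$ is Lipschitz on $[t,\infty)$ for each $t>0$.
\end{assumption}
This is assumed throughout. It covers the potentials of \cite{GXW}, total variation, and smoothly truncated potentials.

Eliminating $v$ from \eqref{model} leaves
\[
E(u)=Q(u-f)+\alpha\sum_{i\in J}\phi(\|D_iu\|),\qquad Q(w)=\frac12\langle Mw,w\rangle,\qquad M=\frac{\gamma+\beta\Delta^2}{1+\gamma+\beta\Delta^2}.
\]
Comparing symbols gives
\begin{gather}
M=M_0+\gamma Y,\qquad M_0=\frac{\beta\Delta^2}{1+\beta\Delta^2},\qquad 0\le Y\le I,\label{split}\\
c\|Hw\|^2\le Q(w),\qquad \frac\gamma4\|w\|^2\le Q(w)\le\frac\beta2\|Hw\|^2+\frac\gamma2\|w\|^2.\label{Q}
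\end{gather}
The algorithm ISSAPL-ID of \cite{GXW} starts from $u^0=f$. With a parameter $\rho>0$, it takes $u^{k+1}$ to be the minimizer of
\begin{equation}\label{alg}
Q(u-f)+\alpha\sum_{i\in\Omega_1(u^k)}\phi'(\|D_iu^k\|)\|D_iu\|+\frac\rho2\|u-u^k\|^2\quad\text{subject to}\quad\Omega_1(u)\subseteq\Omega_1(u^k).
\end{equation}
An \emph{output} of the first stage is either a global minimizer of $E$ or a cluster point of $(u^k)$.

\begin{lemma}\label{lem:output}(Properties of outputs)
Every output $u$ satisfies $E(u)\le E(f)$ and
\begin{equation}\label{stat}
\langle M(u-f),\psi\rangle+\alpha\sum_{i\in\Omega_1(u)}\phi'(\|D_iu\|)\frac{\langle D_iu,D_i\psi\rangle}{\|D_iu\|}=0\qquad\text{whenever }\Omega_1(\psi)\subseteq\Omega_1(u).
\end{equation}
A cluster point of $(u^k)$ also satisfies $\Omega_1(u)\subseteq\Omega_1(f)$.
\end{lemma}
\begin{proof}
This is clear for minimizers. For the algorithm, concavity gives $E(u^{k+1})+\frac\rho2\|u^{k+1}-u^k\|^2\le E(u^k)$, as in \cite{GXW}. Hence $E(u)\le E(f)$ and $u^{k+1}-u^k\to0$. The supports are nested, so $\Omega_1(u)\subseteq\Omega_1(u^k)$ for all $k$. Thus $\pm\psi$ are feasible directions in \eqref{alg}, along which the objective is differentiable at $u^{k+1}$. The derivative vanishes, and passing to the limit gives \eqref{stat}.
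\end{proof}

\subsection{The second stage: thresholding and its error}
An image is \emph{$L$-wide} if $n\ge L$ and any two jumps in the same row or column are at cyclic distance at least $L$. It then satisfies $\#\Omega_1\le2N/L$. An image is \emph{clean} if its values lie in $\{c_0,\dots,c_{K-1}\}$. Let $\mathcal C(L,\bar n)$ be the set of clean $L$-wide images of side $n\le\bar n$.

The second stage cuts $\R$ into $K$ intervals and labels each pixel by the interval containing $u_i$. For a clean image $\bar f$, let $\err(u,\bar f)$ be the smallest fraction of pixels whose label differs from $\bar f_i$, over all thresholds and all assignments of gray levels to the intervals. A lower bound on $\err$ applies to $K$-means and to every other way of choosing thresholds. Our upper bounds use the midpoints between the $c_k$, shifted by a common constant.

A \emph{bias of size $A$} is an image $b_i=B(i/n)$, where $B\in C^2(\R^2/\Z^2)$ and its second derivatives are bounded by $A$ in absolute value. By \eqref{Q},
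\begin{equation}\label{Qb}
Q(b)\le CA^2(N^{-1}+\gamma N).
\end{equation}

\section{The artificial bias field}\label{sec:limit}
For an array $P$ on $(\Z/m\Z)^2$, let $P^L$ be the image of side $n=mL$ obtained by replacing each entry by an $L\times L$ block. Sums over $j\sim k$ run over the $2m^2$ edges of $(\Z/m\Z)^2$.

\subsection{The fidelity cost of a jump}
In one dimension, $M_0w=\partial^T(G*\partial w)$, where
\[
G(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\beta\lambda(\xi)}{1+\beta\lambda(\xi)^2}\cos(x\xi)\,d\xi,\qquad g:=G(0).
\]
The symbol of $G$ is analytic, and positive for $\xi\neq0$. Hence $G$ is positive semidefinite and decays exponentially, and we may fix $\vartheta<1$ with $\sup_{x\ne0}|G(x)|<\vartheta g$.

\begin{lemma}\label{lem:upper}(Cost of a block image)
For a fixed array $W$, as $L\to\infty$,
\[
\langle M_0W^L,W^L\rangle=gL\sum_{j\sim k}(W_k-W_j)^2+o(L).
\]
\end{lemma}
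\begin{proof}
The operator $M_0$ is convolution with an even, exponentially decaying kernel $\mathsf k$ on $\Z^2$ of sum zero. So
\[
\langle M_0w,w\rangle=-\tfrac12\sum_{s\in\Z^2}\mathsf k(s)\|w(\cdot+s)-w\|^2 .
\]
For $w=W^L$, the quotient $\|w(\cdot+s)-w\|^2/L$ is $O(|s|)$ uniformly in $L$, and it tends to $|s_1|\|\partial_xW\|^2+|s_2|\|\partial_yW\|^2$. Each marginal of $\mathsf k$ is $\Delta G$, and $\Delta|x|=-2\delta_0$. Therefore $-\frac12\sum_s\mathsf k(s)|s_1|=g$, and likewise for $s_2$. Dominated convergence finishes the proof.
\end{proof}

\begin{lemma}\label{lem:window}(Lower bound on a window)
For all large $r$ there are a number $g_r$ and a sequence $\sigma$ supported in $[-r,r]$, with $g_r\to g$, $\sigma(0)=1$ and $|\sigma(x)|\le\vartheta$ for $x\ne0$, such that all sequences $w,v$ on $\Z$ satisfy
\[
\sum_{|x|\le r}\big((w+v)^2+\beta(\Delta v)^2\big)(x)\ge g_r\langle\sigma,\partial w\rangle^2 .
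\]
\end{lemma}
\begin{proof}
Let $\Gamma$ have symbol $\beta/(1+\beta\lambda^2)$, so that $\Delta\Gamma=G$. Put $\Gamma_r=g^{-1}\Gamma\,1_{\{|x|\le r-2\}}$ and $\sigma=\Delta\Gamma_r$. Then $\sigma(0)=1$ and $\sigma\to G/g$ in $\ell^1$, which gives the bound on $\sigma$. We have
\[
\langle\sigma,\partial w\rangle=\langle\partial^T\sigma,w+v\rangle-\langle\partial^T\Gamma_r,\Delta v\rangle .
\]
Cauchy--Schwarz gives the inequality with $1/g_r=\|\partial^T\sigma\|^2+\beta^{-1}\|\partial^T\Gamma_r\|^2$. By Parseval's identity this tends to
\[
\frac1{2\pi g^2}\int_{-\pi}^{\pi}\frac{\beta^2\lambda^3+\beta\lambda}{(1+\beta\lambda^2)^2}\,d\xi=\frac1g.\qedhere
\]
\end{proof}

\subsection{The limit of the minimizers}
For $a\in\R$, consider the scalar problem
\begin{equation}\label{scalar}
\mathcal E(a)=\min_{t\in\R}\Big\{\frac g2(t-a)^2+\alpha\phi(|t|)\Big\}.
\end{equation}
When the minimizer is unique we denote it by $S(a)$. The map $S$ is odd and nondecreasing, and $0\le S(a)\le a$ for $a\ge0$.

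\begin{theorem}\label{thm:limit}(Shrinkage and reintegration)
Suppose $\phi'>0$ on $(0,\infty)$. Let $P,U$ be arrays with $U_k-U_j=S(P_k-P_j)$ for all $j\sim k$. Let $f=P^L+b$, where $b$ is a bias of fixed size, and let $u$ be a global minimizer of $E$. If $L\to\infty$ and $\gamma L\to0$ with $\alpha,\beta$ fixed, then there are constants $\mu_L$ such that, for every $\delta>0$,
\[
\#\{i:|u_i-U^L_i-\mu_L|>\delta\}=o(N).
\]
\end{theorem}
\begin{proof}
Let $E_0$ be the energy for the datum $P^L$, and let $E_*=\sum_{j\sim k}\mathcal E(P_k-P_j)$. By \eqref{split} and Lemma \ref{lem:upper}, $E_0(U^L)=LE_*+o(L)$. By \eqref{Qb}, $Q(b)=o(L)$. Since $\sqrt Q$ is a norm, the inequality $E(u)\le E(U^L)$ implies
\begin{equation}\label{almost}
E_0(u)\le LE_*+o(L).
\end{equation}

Put $r=\lfloor\sqrt L\rfloor$, and let $\mathcal I$ be the set of coordinates within distance $r$ of $-1+L\Z$. Each row $y\notin\mathcal I$ contains $m$ \emph{windows} of $2r+1$ pixels, centred at the block boundaries. So does each column $x\notin\mathcal I$. For large $L$ these windows are pairwise disjoint. They are also disjoint from the set $J'$ of pixels with both coordinates outside $\mathcal I$.

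Consider a window with local coordinate $|x|\le r$, in which $\partial P^L=a\delta_0$. Here $a=0$ is allowed. Set
\[
t=\langle\sigma,\partial u\rangle,\qquad s=\sum_{0<|x|\le r}|\partial u(x)| .
\]
Then $|\partial u(0)-t|\le\vartheta s$, so $\sum_{|x|\le r}|\partial u(x)|\ge|t|+(1-\vartheta)s$. Define
\[
\Psi_a(t,s)=\frac g2(t-a)^2+\alpha\phi\big(|t|+(1-\vartheta)s\big)\ge\mathcal E(a).
\]
Write $E_0(u)$ in the form \eqref{model} with the optimal $v$. Apply Lemma \ref{lem:window} to $w=u-P^L$ on each window, and use the subadditivity of $\phi$. This yields
\[
E_0(u)\ge(1-o(1))\sum_{\rm windows}\Psi_a(t,s)+\alpha\sum_{i\in J'}\phi(\|D_iu\|).
\]
Each edge $j\sim k$ has $L-2r-1$ windows. Hence \eqref{almost} gives
\begin{equation}\label{excess}
\sum_{\rm windows}\big(\Psi_a(t,s)-\mathcal E(a)\big)+\alpha\sum_{i\in J'}\phi(\|D_iu\|)=o(L).
\end{equation}

Fix $\delta>0$. The function $\Psi_a$ is continuous, coercive in $t$ and strictly increasing in $s$. Its only minimizer is $(S(a),0)$. So $\Psi_a-\mathcal E(a)$ has a positive lower bound where $|t-S(a)|+s\ge\delta$.

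Call a row $y\notin\mathcal I$ \emph{good} if $|t-S(a)|+s<\delta$ on all its windows and the sum of $\phi(\|D_iu\|)$ over its pixels in $J'$ is at most $\phi(\delta)$. Define good columns in the same way. By \eqref{excess}, all but $o(L)$ rows and columns are good. Along a good line, the total variation of $u-U^L$ is at most $(2m+1)\delta$. Any two good rows are joined by a good column. Thus the oscillation of $u-U^L$ on the union of the good rows is at most $3(2m+1)\delta$. The claim follows with $\mu_L$ a median of $u-U^L$.
\end{proof}

The true bias $b$ has disappeared from the limit. We now show that another one has taken its place. A \emph{height function} is an integer array $\eta$ whose neighbouring entries differ by at most one. It defines the \emph{cyclic pattern} $P=c_{\eta\bmod K}$.

\begin{corollary}\label{cor:height}(Artificial bias)
Let $K\ge3$ and $\phi'>0$. Suppose that \eqref{scalar} has a unique minimizer for $a=h_1,\dots,h_{K-1},\bar h$, and that $S(\bar h)\ne0$. Then Theorem \ref{thm:limit} applies to every cyclic pattern, with
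\[
U=\pi(\eta\bmod K)-\frac dK\,\eta,\qquad d=S(\bar h)-\sum_{k=1}^{K-1}S(h_k)>0,
\]
where $\pi:\Z/K\Z\to\R$ does not depend on $\eta$.
\end{corollary}
\begin{proof}
Define $\Pi:\Z\to\R$ by $\Pi(0)=0$ and $\Pi(k)-\Pi(k-1)=S(c_{k\bmod K}-c_{(k-1)\bmod K})$. Then $U=\Pi(\eta)$ has the required differences, and $\Pi(k+K)=\Pi(k)-d$. This gives the formula.

If all $S(h_k)$ vanish, then $d=S(\bar h)>0$. Otherwise write
\[
d=\sum_k\big(h_k-S(h_k)\big)-\big(\bar h-S(\bar h)\big).
\]
When $S(a)>0$ we have $a-S(a)=\frac\alpha g\phi'(S(a))$. So every term of the sum is positive. A term with $S(h_k)>0$ is at least $\bar h-S(\bar h)$, because $\phi'$ is nonincreasing. The sum has at least two terms, so $d>0$.
\end{proof}

The condition $S(\bar h)\ne0$ says that the strongest edge survives. For $K=2$ we would have $d=0$, so this mechanism needs three phases. It is not confined to specially designed patterns.

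\begin{corollary}\label{cor:random}(Random mosaics)
Keep the hypotheses of Corollary \ref{cor:height}. For even $m$, choose $\eta$ uniformly among the height functions with $\eta_0=0$ whose neighbouring entries differ by exactly one. For every $\delta>0$, with probability tending to one as $m\to\infty$, the minimizers in Theorem \ref{thm:limit} satisfy
\[
\liminf_{L\to\infty}\err(u,P^L)\ge\tfrac12-\delta .
\]
\end{corollary}
\begin{proof}
Group the blocks into adjacent pairs. The two blocks of a pair have different true labels, and their values of $U$ differ by at most $\bar h$. Suppose no threshold is within $\bar h+1$ of the value of $U+\mu_L$ on the first block. Then all but $o(L^2)$ pixels of the pair receive the same label, so asymptotically at least half of them are wrong.

Since $d>0$, the first blocks of the remaining pairs have at most $C'$ distinct heights, where $C'$ does not depend on $m$ or the thresholds. Let $\nu$ be the largest fraction of blocks sharing one height. Then the lower limit is at least $\frac12-C'\nu$. Finally,
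\[
\mathbb E\nu^2\le m^{-4}\sum_{j,k}\mathbb P(\eta_j=\eta_k)\to0
\]
by Lemma \ref{lem:ice} in the Appendix.
\end{proof}

The heights of a random mosaic are of order $\sqrt{\log m}$, so this failure sets in very slowly. In the worst case the heights are of order $m$. We turn to that case next, with all parameters finite.

\section{The failure threshold and its sharpness}\label{sec:threshold}
\subsection{An estimate for all wide images}
In this subsection $\bar f$ is $L$-wide, $\Omega_0$ and $\Omega_1$ refer to $\bar f$, and $\ell=\#\Omega_1$. For an image $w$ we put $t_i=\min\{\|D_iw\|,1\}$.

\begin{lemma}\label{lem:sparse}(Control of the edge pixels)
For $q\in\{1,2\}$ and every integer $4\le k\le L$,
\[
\sum_{i\in\Omega_1}t_i^q\le\frac8k\sum_{i\in\Omega_0}t_i+4(2k)^q\,\ell^{1-q/2}\|Hw\|^q .
\]
\end{lemma}
\begin{proof}
A $k\times k$ square contains at most $2k$ points of $\Omega_1$. Sum the inequality
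\[
t_i^q\le2t_{i+s}+2\|D_iw-D_{i+s}w\|^q
\]
over $i\in\Omega_1$ and $s\in\{0,\dots,k-1\}^2$ with $i+s\in\Omega_0$. Each $i$ occurs at least $k^2-2k\ge k^2/2$ times. Each point of $\Omega_0$ occurs as $i+s$ at most $2k$ times. For fixed $s$, telescoping gives $\|Dw-Dw(\cdot+s)\|\le2k\|Hw\|$. By H\"older's inequality, the sum of $\|D_iw-D_{i+s}w\|^q$ over $\Omega_1$ is then at most $\ell^{1-q/2}(2k\|Hw\|)^q$. Dividing by $k^2/2$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:energy}(Energy estimate)
There are constants $L_0$ and $\alpha_0\in(0,1]$ with the following property. Let $L\ge L_0$, and let the jumps of $\bar f$ have moduli in $[h/2,2\bar h]$. Let $f=\bar f+b$ for any image $b$, and suppose $E(u)\le E(\bar f)$. Then $w=u-\bar f$ satisfies
\begin{equation}\label{energy}
Q(w)\le C\Lambda,\qquad\sum_{i\in J}t_i\le C\big(\Lambda/\alpha+\sqrt{\ell\Lambda}\big),
\end{equation}
with $\Lambda=Q(b)+\alpha^2\ell$. If in addition $\bar f$ is clean, $\phi'(h)=0$ and $\alpha\le\alpha_0$, then \eqref{energy} holds with $\Lambda=Q(b)$.
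\end{lemma}
\begin{proof}
Take $q=1$ in the first case and $q=2$ in the second. On $\Omega_0$ we have $\phi(\|D_iu\|)\ge\phi(1)t_i$. On $\Omega_1$ we have
\[
\phi(\|D_i\bar f\|)-\phi(\|D_iu\|)\le C_1t_i^q .
\]
For $q=1$ this follows from $\phi(a)-\phi((a-s)_+)\le\phi(a)\min\{s/a,1\}$. For $q=2$ it holds because $\|D_i\bar f\|\ge h$, $\phi$ is constant on $[h,\infty)$, and $\phi'$ is Lipschitz on $[h/2,\infty)$.

Since $Q(w-b)\ge\frac12Q(w)-Q(b)$, the hypothesis gives
\[
\tfrac12Q(w)+\alpha\phi(1)\sum_{\Omega_0}t_i\le2Q(b)+\alpha C_1\sum_{\Omega_1}t_i^q .
\]
Choose an integer $L_0\ge4$ with $8C_1/L_0\le\phi(1)/2$. Lemma \ref{lem:sparse} with $k=L_0$ and \eqref{Q} yield
\[
\tfrac12Q(w)+\tfrac\alpha2\phi(1)\sum_{\Omega_0}t_i\le2Q(b)+C\alpha\,\ell^{1-q/2}Q(w)^{q/2}.
\]
For $q=1$ the last term is at most $\frac14Q(w)+C\alpha^2\ell$. For $q=2$ and small $\alpha_0$ it is at most $\frac14Q(w)$. Thus $Q(w)+\alpha\sum_{\Omega_0}t_i\le C\Lambda$. Lemma \ref{lem:sparse} with $q=1$ now bounds $\sum_{\Omega_1}t_i$.
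\end{proof}

\subsection{The drift on cyclic stripes}
Let $m$ be a multiple of $2K$, and put $\eta_j=\min\{j,m-j\}$ for $0\le j<m$. The \emph{stripe image} $f_{m,L}$ has side $n=mL$ and takes the value $c_{\eta_j\bmod K}$ on the $j$th stripe $jL\le x<(j+1)L$. It is clean and $L$-wide. Starting at $j=0$, divide the stripes into \emph{groups} of $K$ consecutive ones. Each group contains every gray level exactly once.

\begin{lemma}\label{lem:stripes}(Shape of the outputs)
Let $K\ge3$ and $\phi'(h)>0$, and put
\[
\kappa=\frac1{gK}\Big(\sum_{k=1}^{K-1}\phi'(h_k)-\phi'(\bar h)\Big)\ge\frac{\phi'(h)}{gK}>0 .
\]
There is a constant $\theta_0>0$ such that, if
\begin{equation}\label{regime}
\max\{1/L,\ 1/m,\ \alpha m^{2/3},\ \gamma Lm^2\}\le\theta\le\theta_0,
\end{equation}
then every output for $f=f_{m,L}$ satisfies
\[
\big|u-f-\kappa\alpha(m/4-\eta_j)\big|\le C\theta\alpha m\qquad\text{on the $j$th stripe.}
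\]
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to one dimension.} A cluster point of the algorithm has $\Omega_1(u)\subseteq\Omega_1(f)$, so it is constant on each stripe. For minimizers, drop all terms of \eqref{model} that involve $y$-differences. This bounds $E(u)$ below by the sum of the one-dimensional energies of the rows, with equality if $u$ is independent of $y$. Hence each row of a minimizer, extended constantly in $y$, is again a minimizer.

We may therefore assume that $u$ is independent of $y$, and work on $\Z/n\Z$. Put $w=u-f$ and $\chi=\partial w$. Let $X$ be the set of the $m$ points where $\partial f\ne0$.

\emph{Step 2: the errors in the jumps are uniformly small.} Apply Lemma \ref{lem:energy} with $b=0$ and $\ell=mn$, and divide by $n$. With $t_x=\min\{|\chi_x|,1\}$ we obtain
\[
\|\partial\chi\|^2\le C\alpha^2m,\qquad\sum_xt_x\le C\alpha m .
\]
Let $t^*=\max_xt_x$, which we may assume positive. The set $\{t>t^*/2\}$ has at most $C\alpha m/t^*$ points. If it is the whole circle, then $t^*\le C\alpha$. Otherwise $t$ drops by at least $t^*/2$ along a path of at most that length, and Cauchy--Schwarz gives $(t^*)^3\le C\alpha^3m^2$. In both cases $t^*\le C\theta$.

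Taking $\psi=1$ in \eqref{stat} shows that $w$ has mean zero. For small $\theta_0$ we conclude that
\begin{equation}\label{small}
\|\chi\|_\infty\le C\theta\le h/2,\qquad\|w\|_\infty\le\|\chi\|_1\le C\alpha m .
\end{equation}
In particular $X$ is contained in $Z=\{x:\partial u(x)\ne0\}$.

\emph{Step 3: the balance equation.} On $Z$ put $z=\phi'(|\partial u|)\sgn\partial u$ and $\tau=G*\chi+\alpha z$. For $x,x'\in Z$, use the indicator of $(x,x']$ in \eqref{stat}. By \eqref{split}, \eqref{small} and \eqref{regime},
\[
|\tau_x-\tau_{x'}|\le\gamma\|Yw\|_1\le\gamma n\|w\|_\infty\le C\theta\alpha .
\]
Let $\bar\tau$ be one of the values of $\tau$. Define $\chi^*=-\frac\alpha g\phi'(|\partial f|)\sgn\partial f$ on $X$, and $\chi^*=0$ elsewhere. By the mirror symmetry of the pattern, $\sum_x\chi^*_x=0$. So $e=\chi-\chi^*$ has sum zero. It is supported in $Z$, and $\|e\|_1\le C\alpha m$. With $\zeta=G*\chi^*+\alpha z$ we have
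\begin{equation}\label{balance}
|G*e+\zeta-\bar\tau|\le C\theta\alpha\qquad\text{on }Z .
\end{equation}

\emph{Step 4: false jumps are negligible.} The decay of $G$ gives $\sum_{|x|\ge L/2}|G(x)|\le C\theta$. Together with \eqref{small} and the Lipschitz continuity of $\phi'$, this shows that $|\zeta|\le C\theta\alpha$ on $X$.

At a point $x\in Z\setminus X$ we have $e_x=\partial u(x)$, and therefore $z_xe_x\ge\phi'(h)|e_x|$. Also
\[
|(G*\chi^*)_x|\le\alpha\phi'(h)(\vartheta+C\theta),
\]
because the nearest point of $X$ is at a nonzero distance and the others are at distance at least $L/2$. Hence $\zeta_xe_x\ge c\alpha|e_x|$.

Now pair $G*e+\zeta-\bar\tau$ with $e$. Since $\langle G*e,e\rangle\ge0$ and $\sum_xe_x=0$, \eqref{balance} gives
\begin{equation}\label{false}
\sum_{x\notin X}|e_x|\le C\theta\|e\|_1\le C\theta\alpha m .
\end{equation}

\emph{Step 5: the true jumps.} By \eqref{false} and the decay of $G$, we have $\sum_{x\in X}|(G*e)_x-ge_x|\le C\theta\alpha m$. Then \eqref{balance} gives $\sum_{x\in X}|ge_x-\bar\tau|\le C\theta\alpha m$. Since $e$ has sum zero, \eqref{false} also gives $|\sum_{x\in X}e_x|\le C\theta\alpha m$. It follows that $|\bar\tau|\le C\theta\alpha$, and hence $\|e\|_1\le C\theta\alpha m$.

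The sum of $\chi^*$ from stripe $0$ to stripe $j$ is $-\kappa\alpha\eta_j+O(\alpha)$. Thus $w+\kappa\alpha\eta_j$ is constant up to an error $C\theta\alpha m$. The mean of $w$ is $0$ and that of $\eta$ is $m/4$, which identifies the constant.
\end{proof}

\subsection{The threshold}
\begin{theorem}\label{thm:threshold}(Sharp threshold on clean images)
Let $\varepsilon=\alpha\min\{\bar n/L,(\gamma L)^{-1/2}\}$.
\begin{enumerate}[(i)]
\item If $L\ge L_0$, then for every $f\in\mathcal C(L,\bar n)$ every output satisfies
\[
\err(u,f)\le C\varepsilon^2,\qquad\frac{\|u-f\|}{\sqrt N}\le\frac{C\alpha}{\sqrt{\gamma L}} .
\]
\item Let $K\ge3$ and $\phi'(h)>0$. For every $\delta>0$ there is $T\ge1$ such that, whenever $\min\{L,1/\alpha,\varepsilon\}\ge T$, there is $f\in\mathcal C(L,\bar n)$ for which every output satisfies
\[
\err(u,f)\ge1-\frac1K-\delta .
\]
\item Let $K\ge3$ and $\phi'(h)>0$. If $\min\{L,1/\alpha,1/(\gamma L)\}\ge C$, there is a clean $L$-wide image $f$ for which every output satisfies
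\[
\frac{\|u-f\|}{\sqrt N}\ge c\min\Big\{\frac{\alpha}{\sqrt{\gamma L}},\frac1{\sqrt\alpha}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Lemmas \ref{lem:output} and \ref{lem:energy} give $Q(w)\le C\alpha^2N/L$ and $\sum_it_i\le C\alpha N/L$ for $w=u-f$. The bound on $\|w\|$ follows from \eqref{Q}. The midpoint thresholds can only mislabel pixels with $|w_i|\ge h/2$, so $\err(u,f)\le C\alpha^2/(\gamma L)$.

Next let $\mu$ be a median of $w$, and let $V=\{w\ge\mu+h/2\}$. For $0<s<h/2$, the set $\{w>\mu+s\}$ contains $V$ and has at most $N/2$ points. By Lemma \ref{lem:iso} it has at least $\sqrt{\#V}$ boundary edges. Integrating in $s$ gives $\sqrt{\#V}\le C\sum_it_i$, so $\#V/N\le C(\alpha n/L)^2$. The same holds for $\{w\le\mu-h/2\}$. Shifting the midpoint thresholds by $\mu$ gives $\err(u,f)\le C(\alpha\bar n/L)^2$.

(ii) Fix $\theta\le\min\{\theta_0,1\}$. Choose a multiple $m$ of $2K$ with $1/\theta\le\alpha m\le2/\theta$. If $T$ is large in terms of $\theta$, such an $m$ exists, $mL\le\bar n$, and \eqref{regime} holds. Take $f=f_{m,L}$.

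By Lemma \ref{lem:stripes}, on the group starting at stripe $j$ the output lies within $C(1+\theta\alpha m)\le C$ of $\kappa\alpha(m/4-\eta_j)$. So a threshold can lie between the minimum and the maximum of $u$ on at most $C/\alpha$ of the $m/K$ groups. All but a fraction $C\theta$ of the groups therefore receive a single label, which is right on only one of their $K$ stripes. Choose $\theta$ with $C\theta\le\delta$.

(iii) Fix a small $\theta$. Let $m$ be the largest multiple of $2K$ not exceeding $\min\{(\theta/\alpha)^{3/2},(\theta/(\gamma L))^{1/2}\}$. Then \eqref{regime} holds. Lemma \ref{lem:stripes} gives $\|u-f\|/\sqrt N\ge(c-C\theta)\alpha m$ for $f=f_{m,L}$.
\end{proof}

In (ii), $1-1/K$ is the error made by giving every pixel the same label. Thresholding $f$ directly, without the first stage, makes no error.

\subsection{The role of the potential}
Theorem \ref{thm:threshold} suggests raising $\gamma$ above $\alpha^2/L$. The next result shows that the model then cannot remove a true bias, and that it is the potential which has to change.

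\begin{theorem}\label{thm:bias}(Dichotomy)
Consider global minimizers $u$ for data $f=\bar f+b$, where $\bar f\in\mathcal C(L,\bar n)$ and $b$ is a bias of size $A$.
\begin{enumerate}[(i)]
\item Let $\phi'(h)=0$, $\alpha\le\alpha_0$ and $L\ge C(1+A^2/\alpha)$. For every $\bar n$ and every $\gamma\le\bar n^{-4}$, all such data give $\err(u,\bar f)=0$. If $b=0$, then $u=\bar f$ for every $\gamma$.
\item Let $\phi'(h)>0$ and $K\ge3$. For every $\delta>0$ there are $A$ and $T'$ with the following property. If $\min\{L,1/\alpha,\alpha\bar n/L\}\ge T'$, then for every $\gamma\in(0,1]$ there are such data for which every minimizer has $\err(u,\bar f)\ge1-1/K-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{Qb}, $Q(b)\le CA^2/N$. Since $N\ge L^2$ and $\ell\le2N/L$, the second case of Lemma \ref{lem:energy} gives
\[
\sum_it_i\le C\Big(\frac{A^2}{\alpha L^2}+\frac A{\sqrt L}\Big)<\min\{1,h/4\},
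\]
provided the constant in the hypothesis is large. So $t_i=\|D_iw\|$ for all $i$, and the oscillation of $w=u-\bar f$ is at most $2\sum_it_i<h/2$. Shifted midpoint thresholds are then exact. If $b=0$, the same lemma gives $Q(w)=0$.

(ii) Let $T$ be as in Theorem \ref{thm:threshold}(ii), and take $T'\ge T$. If $\gamma L\le\alpha^2/T^2$, then $\varepsilon\ge T$ and that theorem applies with $b=0$.

Suppose $\gamma L>\alpha^2/T^2$. Let $a\ge1$ be a constant to be chosen, and let $m$ be a multiple of $2K$ in $[a/\alpha,2a/\alpha]$. Take $\bar f=f_{m,L}$ and $b=a\cos(2\pi x/n)$, a bias of size $A=4\pi^2a$. We take $T'$ large in terms of $a$, so that in particular $n=mL\le\bar n$.

Let $\tilde b$ be obtained by freezing $b$ at the first pixel of each stripe. Both $|b-\tilde b|$ and the jumps of $\tilde b$ are at most $2\pi\alpha$. The second differences of $b$ are at most $C\alpha/L^2$. Hence \eqref{Q} gives
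\[
Q(b-\tilde b)\le C\alpha^2N(L^{-1}+\gamma).
\]
Apply Lemma \ref{lem:energy} to the decomposition $f=(\bar f+\tilde b)+(b-\tilde b)$. With \eqref{Q} it yields
\[
\|u-\bar f-\tilde b\|^2\le C\alpha^2N\big((\gamma L)^{-1}+1\big),\qquad\text{and so}\qquad\|u-b\|^2\le CT^2N .
\]
Thus $|u-b|\le\sqrt a$ outside a fraction $CT^2/a$ of the pixels.

On each group $b$ varies by at most $2\pi K\alpha\le\sqrt a$. A cosine spends a fraction $O(\sqrt s)$ of its period in an interval of length $s$. So the range of $b$ on a group stays farther than $\sqrt a$ from all thresholds, except for a fraction $Ca^{-1/4}$ of the groups. On each remaining group, all pixels with $|u-b|\le\sqrt a$ receive the same label. Therefore
\[
\err(u,\bar f)\ge1-\frac1K-Ca^{-1/4}-\frac{CT^2}a .
\]
Choosing $a$ large finishes the proof.
\end{proof}

\section{An explicit example}\label{sec:example}
The constants above are not explicit, so we give one example that can be checked by hand. Take
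\[
\phi(t)=\sqrt t,\qquad\alpha=0.1,\qquad\beta=100,\qquad\gamma=\rho=10^{-8},
\]
one of the parameter sets used in \cite{GXW}. Let the gray levels be $0,\frac12,1$, and let $f=f_{48,20}$. This is a $960\times960$ image of $48$ stripes.

\begin{theorem}(Failure at every iteration)
For these data, every iterate $u^k$ of \eqref{alg} with $k\ge1$ has $\err(u^k,f)>0$.
\end{theorem}
\begin{proof}
The symbol of $G$ is $\operatorname{Re}(\lambda+0.1\mathrm i)^{-1}$. Hence $G(x)=\operatorname{Re}(\omega^{|x|}/s)$, where
\[
s=\sqrt{-0.01+0.4\mathrm i}\approx0.44166+0.45284\mathrm i,\qquad\omega=1+0.05\mathrm i-s/2 .
\]
We find $|\omega|<0.8$ and $1/|s|<1.581$. Consequently $1.103<g<1.104$ and $\sum_{j\ne0}|G(20j)|<0.037$.

All iterates are constant on the stripes. They have the mirror symmetry of $f$, because \eqref{alg} has a unique solution. They have the mean of $f$, as one sees by testing \eqref{alg} with constants. We show by induction that each jump of $u^k$ is the corresponding jump of $f$ with its modulus reduced by a \emph{loss} in $[0,0.075]$.

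Assume this for $u^k$. The weights in \eqref{alg} then lie in $[0.707,0.767]$ at the small jumps and in $[0.5,0.52]$ at the large ones. Put $\chi=\partial(u^{k+1}-f)$ and $\mu=\max\{\|\chi\|_\infty,0.075\}$. Both $u^k-f$ and $u^{k+1}-f$ are bounded by $24\mu$.

The optimality condition of \eqref{alg} provides subgradients $z_x$, $x\in X$, of the weighted absolute values. As in Step 3 of Lemma \ref{lem:stripes}, the oscillation of $\tau=G*\chi+\alpha z$ on $X$ is at most
\[
n(\gamma+2\rho)\,24\mu<0.001\mu .
\]
By averaging we may take $z$, and hence $\tau$, odd under the mirror symmetry. Then $|\tau|<0.001\mu$, and so
\[
|g\chi_x+\alpha z_x|\le0.038\mu\qquad(x\in X).
\]
If $\mu>0.075$, this gives $1.065\mu\le0.0767$, which is impossible. So $\mu=0.075$ and every jump keeps its sign. The product of $g$ and each loss is now within $0.003$ of $\alpha$ times the weight. The losses therefore lie in $[0.061,0.075]$ at the small jumps and in $[0,0.05]$ at the large ones. This completes the induction.

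Let $k\ge1$, and let $u_j$ be the value of $u^k$ on stripe $j$. From stripe $0$ to stripe $22$ there are $15$ small rises and $7$ large falls. Hence
\[
u_{22}-u_0\le15\cdot0.439-7\cdot0.95=-0.065,\qquad u_1-u_0\ge0.425 .
\]
Stripes $1$ and $22$ are gray and stripe $0$ is black. An exact segmentation would assign one interval to the gray phase, and that interval would contain $u_0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The first stage of \eqref{model} turns local contrast losses into a global inhomogeneity. For small $\alpha$ and wide regions, this can ruin the segmentation of a clean multiphase image precisely when the image is at least of order $1/\alpha$ regions across and $\gamma$ is at most of order $\alpha^2/L$. The effect needs many regions, so it does not conflict with good results on simple scenes. It occurs for total variation and for all potentials of \cite{GXW}, and it disappears when $\phi'(h)=0$.

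Some questions remain open. We have treated only noise-free data, and we have not tracked the dependence of the constants on $\beta$. Theorems \ref{thm:limit} and \ref{thm:bias} concern global minimizers rather than the algorithm. Finally, Theorem \ref{thm:threshold}(i) bounds the fraction of wrong pixels, and we do not know the threshold for labelling every pixel correctly when $\phi'(h)>0$.

\section{Appendix}
\begin{lemma}\label{lem:iso}(Isoperimetric inequality)
If $V\subset J$ has at most $N/2$ points, then at least $\sqrt{\#V}$ grid edges join $V$ to its complement.
\end{lemma}
\begin{proof}
This is standard. If $V$ contains a full row, then at least $n/2$ columns meet both $V$ and its complement, which gives $n$ edges. The same holds for a full column. Otherwise $V$ meets $a$ rows and $b$ columns, none of them full, and there are at least $a+b\ge\sqrt{ab}\ge\sqrt{\#V}$ edges.
\end{proof}

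Let $\eta$ be the random height function of Corollary \ref{cor:random}. By \cite[Theorem 1.1]{ice}, there are absolute constants $c,C>0$ such that, for all even $m$ and all $j,k$ at graph distance $|j-k|\ge2$,
\begin{equation}\label{logvar}
c\log|j-k|\le\mathbb E(\eta_j-\eta_k)^2\le C\log|j-k| .
\end{equation}

\begin{lemma}\label{lem:ice}(Anticoncentration)
$\mathbb P(\eta_j=\eta_k)\to0$ as $|j-k|\to\infty$, uniformly in $m$.
\end{lemma}
\begin{proof}
We may assume that $|j-k|$ is even. The sequence $p_s=\mathbb P(\eta_j-\eta_k=2s)$ is symmetric, and positive exactly for $2|s|\le|j-k|$. It is also log-concave \cite{Kahn,Shef}; we recall the swapping argument. Normalize heights to vanish at $k$. Given $\eta^\pm$ with $\eta^\pm_j=2s\pm2$, exchange $\eta^+$ and $\eta^-+2$ on the connected component of $j$ in $\{\eta^+\ne\eta^-+2\}$. This component does not contain $k$. After subtracting $2$ from the second function, we get two normalized height functions with value $2s$ at $j$. The map is injective, so $p_{s-1}p_{s+1}\le p_s^2$.

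In particular $p_s$ is nonincreasing in $|s|$. Suppose $p_0\ge\delta$, and let $s_0=\lceil2/\delta\rceil$. Then $p_{s_0}\le1/s_0\le p_0/2$, and log-concavity gives $p_{ls_0}\le2^{-l}$ for all $l\ge1$. So the variance of $\eta_j-\eta_k$ is bounded in terms of $\delta$. By \eqref{logvar}, so is $|j-k|$.
\end{proof}

\end{document}
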